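# Sharp Hilbert-Scale Recovery Rates for Diffusion Priors in Ill-Posed Inverse Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A smoothing forward operator hides the fine scales of a signal, and a diffusion prior is meant to supply them. Moraffah and Moraffah recently bounded the $\mathcal H^s$ error of guided diffusion for a truth in $\mathcal H^\beta$ and a score error in $\mathcal H^{-q}$. They assume that the exact-score sampler converges, that the discretization is stable, and that a propagation functional is finite. We show that this functional diverges with the dimension unless $s=q=0$, and we prove explicit, dimension-free bounds for all $0\le s<\beta$. With an operator-adapted correction, their sampler attains the minimax rate with no score term and no discretization term. A second reconstruction evaluates the score once and satisfies an oracle inequality for every prior on the source ball. Finally, we determine up to logarithms the best rate attainable with polynomially many score evaluations, as a function of the noise level, the score error, the entropy of the prior, and the covariance of the diffusion noise. The lower bound needs no computational hardness assumption.

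## 1. Introduction

In an ill-posed linear problem, the data determine the coarse part of the signal and say little about the rest. Classical regularization fills the gap with a smoothness assumption, and its optimal error is known [2, 3]. A diffusion model knows much more about the signal class than its smoothness. However, this knowledge is available only through evaluations of an imperfect score.

Moraffah and Moraffah [1] asked when such a score remains informative under a smoothing operator. For noise level $\sigma$, score error $\delta$ in $\mathcal H^{-q}$, and step size $\Delta t$, their main theorem reads

$$
\mathbb E\|\widehat x-x^\dagger\|_{\mathcal H^s}^2\le C\bigl(\sigma^{2\eta}+\mathfrak A^2\delta^2+(\Delta t)^{2\kappa}\bigr). \tag{1}
$$

The first term is assumed. The third comes from assumed local error and stability estimates. The factor $\mathfrak A$ integrates the norm of the linearized reverse flow from $\mathcal H^{-q}$ to $\mathcal H^s$, and is assumed finite.

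This leaves two questions. Does guided diffusion converge, and in which norms? And when can a learned prior beat the classical rate?

**Contributions.** We answer both questions. From here on, $\sigma^{2\eta}$ is the classical minimax rate.

1. Under the drift hypotheses of [1], $\mathfrak A$ diverges with the dimension whenever $s+q>0$ (Proposition 1). Nevertheless, the same dynamics with a suitable correction have risk $O(\sigma^{2\eta})$ for every $s<\beta$ and every time grid (Theorem 1). The score needs only a growth bound.

2. For an arbitrary prior on the source ball, one score evaluation attains the Bayes risk of an explicit denoising problem, up to a factor $1+o(1)$, a term $O(\delta^{2(\beta-s)/(\beta+q)})$, and a negligible remainder (Theorem 2).

3. For priors of metric entropy $k$, the optimal risk with polynomially many score evaluations is, up to logarithms,
$$
\min\Bigl\{\sigma^{2\eta},\ \sigma^{2\eta}(k/k_\star)^{\chi}+\delta^{2(\beta-s)/(\beta+q)}\Bigr\},
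$$
with explicit $k_\star$ and $\chi$ (Theorems 3 and 4).

4. Unweighted isotropic guidance diverges as $\sigma\to0$ once the operator is sufficiently smoothing (Proposition 2).

## 2. Background and Problem Statement

Let $Le_j=\omega_j^2e_j$ for an orthonormal basis $(e_j)$, where $1\le\omega_1\le\omega_2\le\cdots$ and $\omega_j\asymp j^{1/n}$ for some $n>0$. The Gaussian example of [1] has $n=1$. The norm of $\mathcal H^a$ is

$$
\|u\|_a^2=\sum_j\omega_j^{2a}\langle u,e_j\rangle^2 .
$$

As in [1], we work on the span of $e_1,\dots,e_d$ and prove bounds that are uniform in $d$. We observe

$$
y=Ax^\dagger+\sigma\xi,\qquad c_A\|u\|_{-r}\le\|Au\|\le C_A\|u\|_{-r},
$$

where $r>0$, $\xi$ is standard Gaussian, and $x^\dagger$ lies in $\mathcal X=\{\|x\|_\beta\le R\}$. A bounded noise covariance with bounded inverse reduces to this case by whitening. We do not assume that $A^*A$ commutes with $L$.

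Fix $0\le s<\beta$ and $q\ge0$, and put

$$
\Omega=\sigma^{-\frac{2}{2\beta+2r+n}},\qquad \eta=\frac{2(\beta-s)}{2\beta+2r+n},\qquad \vartheta=\frac{\beta-s}{\beta+q},\qquad \ell=\log\frac1\sigma .
$$

The minimax risk over $\mathcal X$ is of order $\sigma^{2\eta}=\Omega^{-2(\beta-s)}$. Throughout, $\sigma\le\sigma_0$. The positive constants $\sigma_0,c,C$ depend only on the fixed model parameters. They never depend on $d,\sigma,\delta,k$, the prior, or the time grid.

**Guided dynamics.** In reverse time $\tau\in[0,T]$, with $T=1-t_0$, the sampler of [1] is

$$
dX_\tau=\Bigl[F(X_{\underline\tau},\underline\tau)+g_\tau^2\sigma^{-2}\,\Gamma A^*(y-AX_\tau)\Bigr]d\tau+g_\tau\,dW_\tau . \tag{2}
$$

Here $F=-f+g^2s_\theta$ is the learned prior drift, $\Gamma$ is the posterior correction, and $W$ is a $Q$-Wiener process independent of $(y,X_0)$. Taking $\underline\tau=\tau$ gives the continuous dynamics. Taking $\underline\tau$ to be the last grid point before $\tau$ gives the exponential integrator. Each of its steps evaluates the score once and solves a linear equation exactly.

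**Learned denoisers.** To measure what the prior contributes, let $x^\dagger\sim\mu$ for a probability measure $\mu$ on $\mathcal X$. The forward diffusion is

$$
Z_t=x^\dagger+\mathcal N(0,tQ),\qquad Q=L^{-\gamma},\qquad \gamma\ge-r .
$$

Variance-preserving diffusions are rescalings of this one. White noise is $\gamma=0$, and $Q$ is trace class on $\mathcal H^a$ when $\gamma>a+n/2$. Define

$$
D_t(z)=\mathbb E[x^\dagger\mid Z_t=z],\qquad \mathcal M_a(t)=\mathbb E\|D_t(Z_t)-x^\dagger\|_a^2 .
$$

The score that drives the reverse diffusion is $Q\nabla\log p_t(z)=(D_t(z)-z)/t$. A learned score therefore defines a denoiser $D^\theta_t(z)=z+ts_\theta(z,t)$. We call it *$\delta$-accurate* if

$$
\mathbb E\|D^\theta_t(Z_t)-D_t(Z_t)\|_{-q}^2\le\delta^2\qquad\text{for all }t>0. \tag{3}
$$

Our upper bounds use (3) at only one level $t\le1$, where it follows from the same bound on the score. The expectation in (3) is under the training distribution, whereas [1] takes it along the learned guided trajectory.

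## 3. Literature Review

The rate $\sigma^{2\eta}$ and projection estimates such as our Lemma 1 are classical [2, 3]. The proof of Theorem 1 treats guidance as asymptotic regularization [4] in a Hilbert scale [5]. Convergence of plug-and-play reconstruction as the noise vanishes is studied in [6]. In function space, Baldassari et al. [7] analyze preconditioned Langevin dynamics with score error, for Gaussian priors and priors with a density relative to a Gaussian.

For general priors, samplers based on an unconditional score are known to be asymptotically consistent [8, 9]. Polynomial-time guarantees use further structure: global or local log-concavity [10], a susceptibility condition [11], or a sparse product prior [12]. Jalal et al. [13] bound the error of posterior sampling by covering numbers in compressed sensing, without bounding its cost. Gupta et al. [14] prove that posterior sampling is intractable in general under cryptographic assumptions. These works do not determine the recovery rate attainable under a smoothing operator. To our knowledge, Theorems 3 and 4 are the first results to do so.

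Several of our tools come from earlier work. Adding complementary noise so that a denoiser sees its training noise appears in [15, 9] and, most explicitly, in the colored renoising of Bendel et al. [16]. Xun, Gupta, and Price [10] add noise to hide the whole error of a warm start, whereas our noise has to hide only the bias. The comparison inequality is that of the Gaussian mechanism in differential privacy [17].

In the lower bound, placing a seed in unobserved coordinates follows [14]. The random codebook, with an oracle that averages out at high noise and answers only locally at low noise, follows Xun and Price [18], who treat unconditional sampling. The averaging step is a soft-covering argument in the sense of Wyner [19]. We give each seed its own codebook and place seed and codewords at different frequencies. This yields the exact exponents.

## 4. Hilbert-Scale Stability Theory

We first explain why (1) has to be replaced. We then treat the guided dynamics, the gain from the prior, and the limit on that gain.

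Let $\mathcal U_{0,t}$ be the linearized flow of the exact-score drift $b^\star$. The functional of [1] is $\mathfrak A=\int_{t_0}^1g(t)^2M(t)\,dt$, where $M(t)$ dominates the norm of $\mathcal U_{0,t}:\mathcal H^{-q}\to\mathcal H^s$.

**Proposition 1.** *Suppose, as in [1], that $\|D_xb^\star\|_{\mathcal L(\mathcal H^s)}\le L'$ uniformly in $d$. Then*

$$
\mathfrak A\ge e^{-L'}\,\omega_d^{\,s+q}\int_{t_0}^1g(t)^2\,dt .
$$

The proof is in Appendix A. Thus (1) can be dimension-free only when $s=q=0$. The next result avoids linearizing the flow.

**Assumption 1.** For a constant $K$, we have $K^{-1}\le g\le K$, the drift $F$ is measurable, and

$$
\|F(x,\tau)\|_\beta\le K(1+\|x\|_\beta),\qquad \mathbb E\|X_0\|_\beta^2\le K,\qquad \operatorname{Tr}(L^\beta Q)\le K .
$$

The growth bound can be enforced for any network by projecting $F(x,\tau)$, in the $\mathcal H^{-q}$ norm, onto the indicated ball. If the exact prior drift obeys the bound, this projection does not increase the weak-norm error at any point.

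**Theorem 1.** *Let Assumption 1 hold. Set $\rho=\beta+n/2$, and let $\Gamma$ be self-adjoint with $K^{-1}L^{-\rho}\preceq\Gamma\preceq KL^{-\rho}$. Then every solution of (2), in continuous time or on any grid, satisfies*

$$
\sup_{x^\dagger\in\mathcal X}\mathbb E\|X_T-x^\dagger\|_s^2\le C\sigma^{2\eta}.
$$

The proof is in Appendix B. The correction $(A^*A+\lambda L^\rho)^{-1}$ proposed in [1] qualifies for any fixed $\lambda>0$, and the same sampler works for all $s<\beta$.

Theorem 1 proves the first term of (1) and removes the other two. It needs no Lipschitz, contraction, propagation, or discretization hypothesis. In exchange, it prescribes $\rho$ and imposes the growth and trace conditions at the index $\beta$.

This bound does not improve when the score is accurate. To benefit from the prior, we use a different reconstruction. Let $V_J=\operatorname{span}\{e_j:\omega_j\le J\}$, with orthogonal projection $P_J$. Let $x_J$ minimize $\|y-Au\|$ over $u\in V_J$, and let $S_J$ be its covariance given $x^\dagger$. This covariance is known. Put

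$$
\alpha=\frac{\beta-\gamma}{\beta+r}.
$$

**Definition 1.** For $-r\le\gamma<\beta$, set

$$
J_1=\Bigl(\frac{2C_AR\ell^2}{\sigma}\Bigr)^{\frac1{\beta+r}},\qquad t_\sigma=\Bigl(\frac{\sigma J_1^{r+\gamma}}{c_A}\Bigr)^2\asymp\sigma^{2\alpha}\ell^{4(1-\alpha)} .
$$

The *renoised reconstruction* $\widehat x$ is computed in three steps.

1. Draw $Z'=x_{J_1}+\mathcal N(0,t_\sigma Q-S_{J_1})$. The covariance is nonnegative by Lemma 2.
2. Set $\widetilde x=\Pi D^\theta_{t_\sigma}(Z')$, where $\Pi$ is the $\mathcal H^{-q}$ projection onto $\mathcal X$.
3. Let $\widehat x$ be the $\mathcal H^s$ projection of $\widetilde x$ onto $\mathcal K=\{u\in\mathcal X:\|u-x_\Omega\|_s\le\varrho\}$, or $0$ if $\mathcal K$ is empty. Here
$$
\varrho=c_A^{-1}\Bigl[2C_AR\,\Omega^{s-\beta}+\sigma\Omega^{s+r}\bigl(\sqrt{\dim V_\Omega}+\ell\bigr)\Bigr].
$$

**Theorem 2.** *Let $-r\le\gamma<\beta$. For every measurable $D^\theta$, the renoised reconstruction has risk at most $C\sigma^{2\eta}$ at every $x^\dagger\in\mathcal X$. For every prior $\mu$ on $\mathcal X$ and every $\delta$-accurate $D^\theta$, it also satisfies*

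$$
\mathbb E\|\widehat x-x^\dagger\|_s^2\le e^{1/\ell}\Bigl[\mathcal M_s(t_\sigma)+(2R)^{2-2\vartheta}\delta^{2\vartheta}\Bigr]+8R^2e^{-\ell^2/8}. \tag{4}
$$

*Moreover, $\mathcal M_s(t_\sigma)$ is at most the Bayes risk of the inverse problem at noise level $C_A\sqrt{t_\sigma}$.*

The proof is in Appendix C. The last term in (4) decays faster than every power of $\sigma$. When $\gamma=-r$, the comparison is with the Bayes estimator at noise level $(C_A/c_A)\sigma$.

We now turn to the best possible rate.

**Definition 2.** An *$N$-query method* is a randomized procedure that sees $y$ and evaluates $D^\theta_t(z)$ at no more than $N$ adaptively chosen pairs $(z,t)$. It knows $A$ and all numerical parameters, and its other computation is unrestricted.

Let $\mathcal P(k,\delta)$ be the class of pairs $(\mu,D^\theta)$ that satisfy (3) and for which $\operatorname{supp}\mu\subset\mathcal X$ is covered by at most $e^k$ balls of radius $\sigma$ in $\mathcal H^\gamma$. Define

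$$
\mathcal R_N(k,\delta)=\inf_{N\text{-query }\widehat x}\ \sup_{\mathcal P(k,\delta)}\mathbb E\|\widehat x-x^\dagger\|_s^2 .
$$

For example, a prior on the image of an $m$-dimensional cube under a fixed $\mathcal H^\gamma$-Lipschitz map has $k=O(m\ell)$. Put

$$
k_\star=\Omega^{n\alpha},\qquad
\chi=\begin{cases}\dfrac{\beta-s}{\beta-\gamma},&s\ge\gamma,\\[2mm] \dfrac{2s+2r+n}{2\gamma+2r+n},&s<\gamma,\end{cases}
$$

$$
\Phi(k,\delta)=\min\bigl\{\sigma^{2\eta},\ \sigma^{2\eta}(k/k_\star)^\chi+\delta^{2\vartheta}\bigr\}.
$$

**Theorem 3.** *Let $\gamma\ge-r$. For all $d$, $k\ge1$, and $\delta\ge0$,*

$$
\mathcal R_1(k,\delta)\le C\,\Phi(k\ell^4,\delta).
$$

**Theorem 4.** *Let $\gamma\ge-r$, $k\ge\ell^2$, $\delta\ge e^{-\ell^2/500}$, and $N\le e^{\ell^2/200}$. For all sufficiently large $d$ and every operator $A$ as in Section 2,*

$$
\mathcal R_N(k,\delta)\ge c\,\Phi(k/\ell^2,\delta).
$$

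The proofs are in Appendices D and E. Theorem 4 covers every polynomial number of queries and every polynomially small score error. Up to logarithms, the learned prior therefore improves the worst-case rate exactly when

$$
k\ll\Omega^{\,n(\beta-\gamma)/(\beta+r)}\qquad\text{and}\qquad\delta\ll\Omega^{-(\beta+q)} . \tag{5}
$$

Neither condition depends on $s$.

**Remark 1.** The first condition in (5) is a cost of accessing the prior through its score. With $\mu$ known, Appendix D shows that the Bayes risk is at most

$$
C\sigma^{2\eta}(k/\Omega^n)^{(\beta-s)/(\beta+r)}. \tag{6}
$$

This beats the classical rate whenever $k\ll\Omega^n$, so there is a polynomial gap for every $\gamma>-r$.

If $\gamma\ge\beta$, then $k_\star\le1$. In that case no polynomial-query method beats $\sigma^{2\eta}$, even over priors with at most $e^{\ell^2}$ atoms. For $Q=L^{-\gamma}$, Assumption 1 forces $\gamma>\beta+n/2$. Hence Theorem 1 is optimal even for such priors.

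Finally, we compare the corrections. The comparison in [1] assumes an ordering of their propagation envelopes. We need no such hypothesis.

**Proposition 2.** *Let $\Gamma=I$ and $r>n/2$, and let Assumption 1 hold with $0$ in place of $\beta$. If $d\ge C\sigma^{-n/r}$, then for every $x^\dagger\in\mathcal X$,*

$$
\mathbb E\|X_T-x^\dagger\|_s^2\ge c\,\sigma^{-n/r}.
$$

The proof is in Appendix F. The condition $r>n/2$ is the one under which $\mathbb E\|A^*\xi\|_0^2$ is bounded in $d$.

## 5. Examples

Take $n=1$, $\beta=2$, $r=1$, and $q=1$, parameter values used in the experiments of [1], and let $s=0$. The classical rate is $\sigma^{8/7}$. The table evaluates Theorems 3 and 4, omitting logarithms.

| Diffusion noise | $k_\star$ | Optimal risk |
|---|---|---|
| $\gamma=-1$, matched to $A$ | $\sigma^{-2/7}$ | $\min\{\sigma^{8/7},\ k^{2/3}\sigma^{4/3}+\delta^{4/3}\}$ |
| $\gamma=0$, white | $\sigma^{-4/21}$ | $\min\{\sigma^{8/7},\ k\sigma^{4/3}+\delta^{4/3}\}$ |
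| $\gamma=1$, trace class | $\sigma^{-2/21}$ | $\min\{\sigma^{8/7},\ k^{3/5}\sigma^{6/5}+\delta^{4/3}\}$ |
| $\gamma\ge2$ | at most $1$ | $\sigma^{8/7}$ |

For these values of $s$ and $q$, the right side of (1) is at least $c\,d^2\delta^2$ by Proposition 1.

## 6. Conclusion

Weak-norm score error does not prevent recovery in any norm below the regularity of the truth. Operator-adapted guidance attains the minimax rate under a growth bound on the score. Beating that rate requires the two conditions in (5), and one score evaluation then suffices. The covariance of the training noise determines how complex a prior can be exploited.

Our results concern reconstruction risk and do not assert that the output follows the posterior law. The logarithmic gap between Theorems 3 and 4 remains open, as does a matching lower bound for exact scores.

## Appendix A. Proof of Proposition 1

The generator of $\mathcal U$ has norm at most $L'$ on $\mathcal H^s$. Running the linear equation in the opposite direction and applying Gronwall's inequality gives $\|\mathcal U_{0,t}^{-1}\|_{\mathcal L(\mathcal H^s)}\le e^{L'}$. Hence

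$$
\|\mathcal U_{0,t}e_d\|_s\ge e^{-L'}\|e_d\|_s=e^{-L'}\omega_d^{s+q}\|e_d\|_{-q}.
$$

So $M(t)\ge e^{-L'}\omega_d^{s+q}$. Integrating against $g^2$ finishes the proof. ∎

## Appendix B. Proof of Theorem 1

**Step 1: diagonalization.** Put $p=r+\rho$. Diagonalize the positive forms $\|Au\|^2$ and $\langle\Gamma^{-1}u,u\rangle$ simultaneously. This gives a basis $(\phi_j)$ and numbers $\nu_1\ge\nu_2\ge\cdots>0$ with

$$
\langle A\phi_i,A\phi_j\rangle=\mathbf 1_{i=j},\qquad \langle\Gamma^{-1}\phi_i,\phi_j\rangle=\nu_j^{-1}\mathbf 1_{i=j},\qquad \Gamma A^*A\phi_j=\nu_j\phi_j .
$$

The two forms are equivalent to $\|u\|_{-r}^2$ and $\|u\|_\rho^2$. The min–max principle therefore gives $\nu_j\asymp\omega_j^{-2p}$.

In this appendix, $u_j$ denotes the coefficient of $u$ in the basis $(\phi_j)$. Then

$$
\|u\|_a^2\asymp\sum_j\omega_j^{2(a+r)}u_j^2,\qquad -r\le a\le\rho . \tag{7}
$$

The endpoint cases follow from the preceding identities. For the others, recall that a linear map bounded between two pairs of weighted $\ell^2$ spaces is bounded between the spaces with geometrically interpolated weights, with norm at most the larger endpoint norm [20]. Apply this to the change of coordinates and to its inverse.

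**Step 2: one mode.** Let $U=X-x^\dagger$ and $\Lambda(\tau)=\int_0^\tau g^2$. Since $\Omega^{2p}=\sigma^{-2}$,

$$
\kappa_j:=\sigma^{-2}\nu_j\asymp(\Omega/\omega_j)^{2p}.
$$

The $j$th coefficient of $\Gamma A^*\xi$ is $\nu_j\xi_j$, where the $\xi_j=\langle\xi,A\phi_j\rangle$ are standard normal. Write $F_j(u)$ for the $j$th coefficient of $F(X_{\underline u},\underline u)$. Variation of constants in (2) gives

$$
\begin{aligned}
U_j(\tau)={}&e^{-\kappa_j\Lambda(\tau)}U_j(0)+\bigl(1-e^{-\kappa_j\Lambda(\tau)}\bigr)\sigma\xi_j\\
&+\int_0^\tau e^{-\kappa_j(\Lambda(\tau)-\Lambda(u))}\bigl(F_j(u)\,du+g_u\,dW_j(u)\bigr).
\end{aligned} \tag{8}
$$

Let $q_j$ be the variance of $W_j$ per unit time. The squared kernel in (8) has integral at most $C/(1+\kappa_j)$. Cauchy–Schwarz and the Itô isometry yield

$$
\mathbb EU_j(\tau)^2\le C\Bigl[e^{-2\kappa_j\Lambda(\tau)}\mathbb EU_j(0)^2+\sigma^2\min(1,\kappa_j^2)+\frac{q_j+\int_0^\tau\mathbb EF_j(u)^2du}{1+\kappa_j}\Bigr]. \tag{9}
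$$

If $a\ge0$ and $2a+2r+n<4p$, splitting the sum at $\omega_j=\Omega$ gives

$$
\sigma^2\sum_j\omega_j^{2(a+r)}\min(1,\kappa_j^2)\le C\sigma^2\Omega^{2a+2r+n}. \tag{10}
$$

This applies to every $a\in[0,\beta]$, and the right side equals $C\Omega^{2(a-\beta)}$.

**Step 3: a uniform bound in $\mathcal H^\beta$.** Let $\psi(\tau)=\sup_{u\le\tau}\mathbb E\|U(u)\|_\beta^2$. It is finite because (2) is finite dimensional with coefficients of linear growth. Sum (9) with weights $\omega_j^{2(\beta+r)}$. By (7), (10), and Assumption 1,

$$
\psi(\tau)\le C+C\int_0^\tau\psi(u)\,du .
$$

Gronwall's inequality gives $\psi(T)\le C$. Hence $\mathbb E\|F(X_{\underline u},\underline u)\|_\beta^2\le C$ for all $u$.

**Step 4: the rate.** Since $\Lambda(T)\ge c$, we have $e^{-2\kappa_j\Lambda(T)}\le C/(1+\kappa_j)$. Since $p\ge\beta-s$,

$$
\frac{\omega_j^{2(s-\beta)}}{1+\kappa_j}\le C\Omega^{2(s-\beta)}\qquad\text{for every }j .
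$$

Sum (9) at $\tau=T$ with weights $\omega_j^{2(s+r)}$. By Step 3 and (10), $\mathbb E\|U(T)\|_s^2\le C\Omega^{2(s-\beta)}=C\sigma^{2\eta}$. ∎

## Appendix C. Proof of Theorem 2

Let $G_J$ be the projection onto $V_J$ that is orthogonal for $\langle A\cdot,A\cdot\rangle$. Then $x_J=G_Jx^\dagger+\epsilon_J$, where $\epsilon_J\in V_J$ and $A\epsilon_J$ is the orthogonal projection of $\sigma\xi$ onto $AV_J$.

**Lemma 1.** *We have $S_J\preceq\sigma^2c_A^{-2}L^rP_J$. For $a\ge-r$ and every $u$,*

$$
\|\epsilon_J\|_a\le c_A^{-1}J^{a+r}\|A\epsilon_J\|,\qquad \|u-G_Ju\|_a\le\frac{2C_A}{c_A}\|u-P_Ju\|_a .
$$

*In particular, $\mathbb E\|\epsilon_J\|_a^2\le C\sigma^2J^{2a+2r+n}$.*

*Proof.* On $V_J$ we have $S_J=\sigma^2(P_JA^*AP_J)^{-1}$ and $P_JA^*AP_J\succeq c_A^2L^{-r}$. This gives the covariance bound.

Every $z\in V_J$ satisfies $\|z\|_a\le J^{a+r}\|z\|_{-r}\le c_A^{-1}J^{a+r}\|Az\|$. Together with $\dim V_J\le CJ^n$, this gives both bounds on $\epsilon_J$.

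Finally, put $v=u-P_Ju$. Then $u-G_Ju=v-G_Jv$, and

$$
\|G_Jv\|_a\le c_A^{-1}J^{a+r}\|Av\|\le\frac{C_A}{c_A}J^{a+r}\|v\|_{-r}\le\frac{C_A}{c_A}\|v\|_a .\qquad∎
$$

**Lemma 2.** *The state $Z'$ is well defined. For every fixed $x^\dagger\in\mathcal X$ and every measurable $\psi$ with values in $[0,B]$,*

$$
\mathbb E\psi(Z')\le e^{1/\ell}\,\mathbb E\psi(Z_{t_\sigma})+Be^{-\ell^2/8}.
$$

*Proof.* Since $r+\gamma\ge0$, Lemma 1 gives $S_{J_1}\preceq\sigma^2c_A^{-2}J_1^{2(r+\gamma)}Q=t_\sigma Q$. Thus

$$
Z'\sim\mathcal N(G_{J_1}x^\dagger,t_\sigma Q),\qquad Z_{t_\sigma}\sim\mathcal N(x^\dagger,t_\sigma Q).
$$

The standardized distance between the means is

$$
h=\frac{\|x^\dagger-G_{J_1}x^\dagger\|_\gamma}{\sqrt{t_\sigma}}\le\frac{2C_AR}{\sigma J_1^{\beta+r}}=\ell^{-2}.
$$

Under the first law, the log-likelihood ratio is $\mathcal N(h^2/2,h^2)$. It exceeds $1/\ell$ with probability at most $\mathbb P(\mathcal N(0,1)>\ell/2)\le e^{-\ell^2/8}$. Split the expectation according to this event. ∎

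We also use interpolation. If $a\le s$ and a random vector $u$ satisfies $\|u\|_\beta\le2R$, Hölder's inequality gives

$$
\mathbb E\|u\|_s^2\le(2R)^{2-2\lambda}\bigl(\mathbb E\|u\|_a^2\bigr)^\lambda,\qquad\lambda=\frac{\beta-s}{\beta-a}. \tag{11}
$$

*Proof of Theorem 2.* Abbreviate $D=D_{t_\sigma}(Z_{t_\sigma})$ and $D^\theta=D^\theta_{t_\sigma}(Z_{t_\sigma})$. By convexity, $D\in\mathcal X$. Therefore

$$
\|\Pi D^\theta-D\|_{-q}\le\|D^\theta-D\|_{-q},\qquad\|\Pi D^\theta-D\|_\beta\le2R .
$$

By (3) and (11),

$$
\mathbb E\|\Pi D^\theta-D\|_s^2\le(2R)^{2-2\vartheta}\delta^{2\vartheta}. \tag{12}
$$

Orthogonality of conditional expectation gives

$$
\mathbb E\|\Pi D^\theta-x^\dagger\|_s^2=\mathcal M_s(t_\sigma)+\mathbb E\|\Pi D^\theta-D\|_s^2 .
$$

Apply Lemma 2 to $\psi(z)=\|\Pi D^\theta_{t_\sigma}(z)-x^\dagger\|_s^2\le4R^2$ and integrate over $\mu$. This proves (4) for $\widetilde x$, with remainder $4R^2e^{-\ell^2/8}$.

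By Gaussian concentration, $\|A\epsilon_\Omega\|\le\sigma(\sqrt{\dim V_\Omega}+\ell)$ with probability at least $1-e^{-\ell^2/2}$. On this event, Lemma 1 shows that $x^\dagger\in\mathcal K$. Since $\mathcal K$ is closed and convex,

$$
\|\widehat x-x^\dagger\|_s\le\min\{2\varrho,\ \|\widetilde x-x^\dagger\|_s\}.
$$

Off the event, the error is at most $2R$. This proves (4). It also proves the uniform bound, because $\ell\le C\Omega^{n/2}$ implies $\varrho\le C\sigma^\eta$.

Finally, the noise in $AZ_t$ has covariance $tAQA^*\preceq C_A^2tI$. Adding independent noise to $AZ_t$ produces data at noise level $C_A\sqrt t$. No estimator based on those data has risk below $\mathcal M_s(t)$. ∎

## Appendix D. Proof of Theorem 3

We use a standard covering estimate.

**Lemma 3.** *Let $x$ be a random vector in a Euclidean space whose support is covered by at most $e^k$ balls of radius $\varepsilon$, with $k\ge1$. Let $Z=x+\sqrt t\,\zeta$ with $\zeta$ independent and standard Gaussian. Then $\mathbb E|x-\mathbb E[x\mid Z]|^2\le C(\varepsilon^2+kt)$.*

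*Proof.* Condition on $x$. Let $z_0$ and $\widehat z$ be the centers nearest to $x$ and to $Z$. Let $Y$ be the maximum of $|\langle\zeta,z-z_0\rangle|/|z-z_0|$ over centers $z\ne z_0$, so that $\mathbb EY^2\le Ck$. The inequality $|Z-\widehat z|\le|Z-z_0|$ gives

$$
|\widehat z-x|^2\le\varepsilon^2+2\sqrt t\,Y\bigl(|\widehat z-x|+\varepsilon\bigr).
$$

Hence $|\widehat z-x|\le\varepsilon+2\sqrt t\,Y$. The conditional mean has no larger mean squared error than $\widehat z$. ∎

Applied to $Ax^\dagger$, the lemma bounds the Bayes risk in $\mathcal H^{-r}$ by $Ck\sigma^2$. Then (11) and $\sigma^2\Omega^n=\Omega^{-2(\beta+r)}$ give (6). The same identity gives

$$
k_\star\sigma^{2\alpha}=\Omega^{2(\gamma-\beta)}. \tag{13}
$$

*Proof of Theorem 3.* By Lemma 1, $x_\Omega$ has risk at most $C\sigma^{2\eta}$. It therefore suffices to assume $w:=k\ell^4/k_\star<1$ and to attain risk $C(\sigma^{2\eta}w^\chi+\delta^{2\vartheta})$.

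In this case $\gamma<\beta$. Also $w\ge\Omega^{-n}$, so $e^{-\ell^2/8}\le C\sigma^{2\eta}w^\chi$. Lemma 3 in $\mathcal H^\gamma$ and (13) give

$$
\mathcal M_\gamma(t_\sigma)\le Ck\ell^4\sigma^{2\alpha}=Cw\,\Omega^{2(\gamma-\beta)} . \tag{14}
$$

If $s\ge\gamma$, then (11) and (14) give $\mathcal M_s(t_\sigma)\le C\sigma^{2\eta}w^\chi$, and Theorem 2 applies.

If $s<\gamma$, put $J=\Omega w^{1/(2\gamma+2r+n)}$ and use the estimator $x_J+(I-G_J)\widetilde x$. Its error is

$$
\epsilon_J+(I-G_J)(\widetilde x-x^\dagger).
$$

Apply Lemma 1, and then Lemma 2 with $\psi(z)=\|(I-P_J)(\Pi D^\theta_{t_\sigma}(z)-x^\dagger)\|_s^2$. By (12) and $\|(I-P_J)u\|_s\le J^{s-\gamma}\|u\|_\gamma$, the risk is at most

$$
C\Bigl[\sigma^2J^{2s+2r+n}+J^{2(s-\gamma)}\mathcal M_\gamma(t_\sigma)+\delta^{2\vartheta}+e^{-\ell^2/8}\Bigr].
$$

The first term equals $\sigma^{2\eta}w^\chi$. By (14), the second is at most $C\sigma^{2\eta}w^\chi$. ∎

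## Appendix E. Proof of Theorem 4

We may give the method the diagonal data

$$
\bar y=x^\dagger+\frac{\sigma}{C_A}L^{r/2}\zeta,\qquad\zeta\text{ standard Gaussian}.
$$

Indeed, $\|AL^{r/2}\|\le C_A$, so $y$ can be simulated by adding noise to $A\bar y$. We may also project the output onto $\mathcal X$ in $\mathcal H^s$. This does not increase the loss and bounds it by $4R^2$.

**Step 1: a cube that the data cannot resolve.** Call $(J,\mathcal E)$ *admissible* if $J\ge1$ and

$$
0<\mathcal E\le\min\{J^{-2\beta},\ \sigma^2J^{2r+n}\}.
$$

The first entry of the minimum is the smaller one exactly when $J\ge\Omega$.

Let $I$ be the set of even integers in $[2\lceil J^n\rceil,4\lceil J^n\rceil)$. Let $\pi$ be the law of $\sum_{j\in I}\pm a_0e_j$, with independent uniform signs and $|I|a_0^2=c_0\mathcal E$. Its points satisfy $\|u\|_a^2\asymp c_0\mathcal EJ^{2a}$ for each fixed $a$.

For a small constant $c_0$, we have $\|u\|_\beta\le R/2$, and $a_0$ is at most the noise level $\sigma\omega_j^r/C_A$ for all $j\in I$. Each coordinate then has Bayes risk at least $ca_0^2$. Consequently, if the coordinates of $x^\dagger$ in $I$ have law $\pi$ and are independent of the others, every estimator based on $\bar y$ and independent randomness satisfies

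$$
\mathbb E\|\widehat x-x^\dagger\|_s^2\ge c\,\mathcal EJ^{2s}. \tag{15}
$$

**Step 2: the score term.** Take $J=\max\{\Omega,\delta^{-1/(\beta+q)}\}$ and $\mathcal E=J^{-2\beta}$. For small $c_0$, every $u\in\operatorname{supp}\pi$ has $\|u\|_{-q}\le\delta$. Thus $D^\theta\equiv0$ is $\delta$-accurate for the point mass at each such $u$, and it reveals nothing about $u$. Averaging over $u\sim\pi$ in (15) gives

$$
\mathcal R_N(k,\delta)\ge c\min\{\sigma^{2\eta},\delta^{2\vartheta}\}. \tag{16}
$$

**Step 3: seeds and codebooks.** Put $m=\lfloor\ell^2\rfloor$ and $J_0=\sigma^{-1/(\beta+r)}$. Let $I_0$ consist of the first $m$ odd integers above $J_0^n$, so that $\omega_j\asymp J_0$ on $I_0$. For $v\in\{\pm1\}^{I_0}$, define the seed

$$
z_v=b\sum_{j\in I_0}v_j\omega_j^{-\gamma}e_j,\qquad b=c_1\sigma^\alpha/\ell .
$$

Since $J_0^{\beta-\gamma}=\sigma^{-\alpha}$, we have $\|z_v\|_\beta\le Cc_1$ and $\|z_v\|_{-r}\le Cc_1\sigma$. Fix $c_1$ so that

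$$
\|z_v\|_\beta\le R/2,\qquad C_A\|z_v\|_{-r}\le\sigma . \tag{17}
$$

Let $w=\min\{1,k/(\ell^2k_\star)\}$, which lies in $[\Omega^{-n},1]$. Choose

$$
J=\begin{cases}\Omega w^{-1/(2\beta-2\gamma)},&s\ge\gamma,\\ \Omega w^{1/(2\gamma+2r+n)},&s<\gamma,\end{cases}
\qquad \mathcal E=w\,\Omega^{2(\gamma-\beta)}J^{-2\gamma}.
$$

In the first case, $J\ge\Omega$ and $\mathcal E=J^{-2\beta}$. In the second, $1\le J\le\Omega$ and $\mathcal E=\sigma^2J^{2r+n}$. In both cases the pair is admissible, and

$$
\mathcal EJ^{2s}=\sigma^{2\eta}w^\chi. \tag{18}
$$

Let $\pi$ be the corresponding cube law. By (13), its points satisfy $\|u\|_\gamma^2\le Cc_0k\sigma^{2\alpha}/\ell^2\le kb^2$ once $c_0$ is small relative to $c_1^2$.

Put $M=\lceil e^{k/6}\rceil$. A codebook $\mathcal C$ consists of independent draws $u_{v,i}\sim\pi$, for $v\in\{\pm1\}^{I_0}$ and $1\le i\le M$. Let $\mu_{\mathcal C}$ be the law of

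$$
x_{v,i}=z_v+u_{v,i}
$$

for uniform $(v,i)$. This prior has at most $2^mM\le e^k$ atoms. They lie in $\mathcal X$ and satisfy $\|x_{v,i}\|_\gamma^2\le(m+k)b^2$. Under the averaged prior $\bar\mu=\mathbb E_{\mathcal C}\mu_{\mathcal C}$, the seed and the cube point are independent.

**Step 4: the denoiser at high noise.** Let $t_1=6b^2$. For $t\ge t_1$, define $D^\theta_t=\bar D_t$, the exact denoiser of $\bar\mu$. It does not depend on $\mathcal C$.

To check its accuracy, let $\varphi_t$ be the density of $\mathcal N(0,tQ)$ and set

$$
p_t(z)=\int\varphi_t(z-x)\,\mu_{\mathcal C}(dx),\qquad h_t(z)=\int x\,\varphi_t(z-x)\,\mu_{\mathcal C}(dx).
$$

Define $\bar p_t$ and $\bar h_t$ in the same way from $\bar\mu$, and put

$$
\Delta_t=\int\bigl(\|h_t-\bar h_t\|_\beta+R\,|p_t-\bar p_t|\bigr)dz .
$$

Convolution with a probability density contracts $L^1$, so $\Delta_t\le\Delta_{t_1}$ for $t\ge t_1$.

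The functions $p_t$ and $h_t$ are averages of $2^mM$ independent terms, and their expectations are $\bar p_t$ and $\bar h_t$. Also

$$
\int\frac{\varphi_t(z-x)^2}{\varphi_t(z)}\,dz=e^{\|x\|_\gamma^2/t}.
$$

Apply Cauchy–Schwarz with weight $\varphi_{t_1}$ and bound each variance by a second moment. This gives

$$
\mathbb E_{\mathcal C}\Delta_{t_1}\le2R\Bigl(\frac{e^{(m+k)/6}}{2^mM}\Bigr)^{1/2}\le2Re^{-m/4}.
$$

Call $\mathcal C$ *good* if $\Delta_{t_1}\le2Re^{-m/8}$. By Markov's inequality, this fails with probability at most $e^{-m/8}$.

The exact denoiser $D_t$ of $\mu_{\mathcal C}$ satisfies

$$
p_t(D_t-\bar D_t)=(h_t-\bar h_t)-\bar D_t(p_t-\bar p_t).
$$

Both denoisers take values in $\mathcal X$. For good $\mathcal C$ and all $t\ge t_1$, it follows that

$$
\int\|D_t-\bar D_t\|_\beta^2\,p_t\,dz\le2R\Delta_t\le4R^2e^{-m/8}. \tag{19}
$$

**Step 5: the denoiser at low noise.** Let $\mathcal L(z)$ be the set of $v$ within Hamming distance $0.4m$ of $(\operatorname{sign}\langle z,e_j\rangle)_{j\in I_0}$, with $\operatorname{sign}0=1$. For $t<t_1$, define

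$$
D^\theta_t(z)=\frac{\sum_{v\in\mathcal L(z)}\sum_ix_{v,i}\,\varphi_t(z-x_{v,i})}{\sum_{v\in\mathcal L(z)}\sum_i\varphi_t(z-x_{v,i})}.
$$

This is the posterior mean conditioned on $v\in\mathcal L(z)$. Hence

$$
\|D^\theta_t(z)-D_t(z)\|_\beta\le2R\,\mathbb P\bigl(v\notin\mathcal L(z)\mid Z_t=z\bigr).
$$

The forward noise flips the seed signs independently, each with probability at most $\mathbb P(\mathcal N(0,1)>6^{-1/2})<0.35$. Hoeffding's inequality gives $\mathbb P(v\notin\mathcal L(Z_t))\le e^{-m/200}$. Therefore

$$
\mathbb E\|D^\theta_t(Z_t)-D_t(Z_t)\|_\beta^2\le4R^2e^{-m/200}. \tag{20}
$$

For small $\sigma$, we have $2Re^{-m/400}\le\delta$. Since $\|\cdot\|_{-q}\le\|\cdot\|_\beta$, the bounds (19) and (20) show that $(\mu_{\mathcal C},D^\theta)\in\mathcal P(k,\delta)$ for every good $\mathcal C$.

**Step 6: the method does not find the true seed.** Fix an $N$-query method. Draw independently a codebook $\mathcal C'$, a uniform label $(v^*,i^*)$, and $u^*\sim\pi$. Let $\mathcal C$ be $\mathcal C'$ with the entry at $(v^*,i^*)$ replaced by $u^*$, and put $x^\dagger=z_{v^*}+u^*$.

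Then $\mathcal C$ has the law described in Step 3, and $x^\dagger\sim\mu_{\mathcal C}$ given $\mathcal C$. On the other hand, $\mathcal C'$ is independent of $(x^\dagger,\bar y)$.

Run the method twice, with the same data and internal randomness. The *true run* uses the denoiser built from $\mathcal C$, and the *decoy run* uses the one built from $\mathcal C'$. By (15) and (18), the decoy run has risk at least $c\sigma^{2\eta}w^\chi$.

The two denoisers agree at $(z,t)$ unless $v^*\in\mathcal L(z)$. The runs therefore coincide outside the event $H$ that some query $z$ of the decoy run satisfies $v^*\in\mathcal L(z)$.

Let $\mathbb P_0$ be the law of the same variables when $z_{v^*}$ is omitted from $\bar y$. Under $\mathbb P_0$, the seed $v^*$ is uniform and independent of the decoy run. Hoeffding's inequality and a union bound give $\mathbb P_0(H)\le Ne^{-m/50}$. By (17),

$$
\mathbb E_0\Bigl(\frac{d\mathbb P}{d\mathbb P_0}\Bigr)^2=\exp\bigl(C_A^2\|z_{v^*}\|_{-r}^2/\sigma^2\bigr)\le e,
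$$

where the norm does not depend on $v^*$. Since $N\le e^{m/100}$, Cauchy–Schwarz gives

$$
\mathbb P(H)\le\bigl(eNe^{-m/50}\bigr)^{1/2}\le2e^{-m/200}.
$$

The loss is at most $4R^2$. After discarding $H$ and the codebooks that are not good, we find a good codebook for which the risk is at least

$$
c\sigma^{2\eta}w^\chi-4R^2\bigl(2e^{-m/200}+e^{-m/8}\bigr).
$$

The first term is bounded below by a fixed power of $\sigma$, and the second decays faster than every power. Thus $\mathcal R_N(k,\delta)\ge c\sigma^{2\eta}w^\chi$ for $\sigma\le\sigma_0$. Averaging this bound with (16) gives $\mathcal R_N(k,\delta)\ge c\,\Phi(k/\ell^2,\delta)$. ∎

## Appendix F. Proof of Proposition 2

Repeat Steps 1 and 2 of Appendix B with $\rho=0$, $p=r$, and $\Omega_0=\sigma^{-1/r}$ in place of $\Omega$. Since $r>n/2$, inequality (10) applies at $a=0$, and its right side is $C\Omega_0^n$. The Gronwall argument of Step 3, now at index $0$, gives

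$$
\mathbb E\|F(X_{\underline u},\underline u)\|_0^2\le C\Omega_0^n .
$$

For $\varepsilon\in(0,1)$, restrict (8) at $\tau=T$ to the modes with $\omega_j\le\varepsilon\Omega_0$. On these modes, $\kappa_j\ge c\varepsilon^{-2r}$. Measure each term by its root mean square in the weighted norm (7) with $a=0$. Once $\varepsilon\Omega_0$ is large:

- The observation-noise term is at least $c\sigma(\varepsilon\Omega_0)^{r+n/2}=c\varepsilon^{r+n/2}\Omega_0^{n/2}$.
- The drift term is at most $C\varepsilon^{2r}\Omega_0^{n/2}$, by Minkowski's inequality.
- The initial term and the Wiener term are at most $C$.

Since $2r>r+n/2$, we can fix $\varepsilon$ so that the drift term is at most half the observation-noise term. For small $\sigma$, the triangle inequality and (7) then give

$$
\mathbb E\|X_T-x^\dagger\|_s^2\ge\mathbb E\|X_T-x^\dagger\|_0^2\ge c\,\Omega_0^n=c\,\sigma^{-n/r}.\qquad∎
$$
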